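# A SHORT PROOF OF STRONG CONVERGENCE FOR REGULARIZED EXTRAGRADIENT-TYPE DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** N. H. Ha recently introduced a regularized extragradient-type dynamical system for monotone equilibrium problems in Hilbert spaces, and showed that its trajectories converge strongly to the solution of a bilevel problem. That proof follows the curve of solutions of the regularized problems, so it depends on the existence, convergence and differentiability of this curve. We give a short, self-contained proof in which the curve does not appear. A single inequality, valid at every fixed test point, is averaged in time, and a weak cluster point of the averages is then used as the test point.

We assume that the original problem is solvable, that its bifunction is monotone, and that the regularizing bifunction is strongly monotone. Both bifunctions satisfy a Lipschitz-type condition and the usual convexity and semicontinuity conditions. The continuous stepsize $\lambda$ and the continuously differentiable regularization parameter $\alpha$ satisfy $\alpha\to0$, $\lambda/\alpha\to0$, $\int_0^\infty\lambda\alpha\,dt=\infty$ and $\limsup\dot\alpha/(\lambda\alpha)\le0$. These hypotheses follow from Ha's, and the last one holds for every nonincreasing $\alpha$. Under them, every strong global solution starting in the feasible set converges strongly. The same argument covers the forward Euler discretization under the corresponding discrete conditions.

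**Keywords:** equilibrium problem, dynamical system, regularization, strong convergence, weighted average.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. Let $f,g:H\times H\to\mathbb R$ satisfy $f(x,x)=g(x,x)=0$ for $x\in C$. The equilibrium problem associated with $f$ reads

$$\text{Find } x^*\in C \text{ such that } f(x^*,v)\ge0 \text{ for all } v\in C. \qquad (\mathrm{EP}(f,C))$$

We write $S=Sol(f,C)$ for its solution set and assume throughout that $S\neq\emptyset$. The second bifunction selects a point of $S$ through the bilevel problem $\mathrm{EP}(g,S)$, which asks for $\hat x\in S$ with $g(\hat x,v)\ge0$ for all $v\in S$.

Equilibrium problems include convex programs, variational inequalities and Nash games [1], and the extragradient method extends to them [2]. A common way to obtain strong convergence is to replace $f$ by $f+\alpha g$, with $g$ strongly monotone and $\alpha$ tending slowly to zero. Hieu, Muu and Quy [3] did this for an iterative method, and Anh, Hai and Dung [4] for a one-step dynamical system. Ha [5] then proposed a system with two proximal steps. The main result of that paper, [5, Theorem 3.2], is the strong convergence of its trajectories to $\hat x$.

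The proof in [5] compares the trajectory with the solution $x_{\alpha(t)}$ of $\mathrm{EP}(f+\alpha(t)g,C)$. It first needs an existence theorem for these problems. It then takes three facts from [4, Lemma 2.4]: the curve $t\mapsto x_{\alpha(t)}$ converges to $\hat x$, it is differentiable almost everywhere, and its speed is $O(|\dot\alpha|/\alpha)$. The speed bound is what leads to the hypothesis $\dot\alpha/(\lambda\alpha^2)\to0$.

This paper proves the theorem without any of these ingredients. We derive one inequality for the distance from the trajectory to an arbitrary fixed $u\in C$, and integrate it in two ways. The first shows that the distance to any $u\in S$ is controlled by a weighted time average. The second shows that the weak cluster points of this average lie in $S$. Taking such a cluster point as $u$ gives strong convergence of the trajectory itself. The existence of $\hat x$ comes out of the same argument, and the hypothesis on $\dot\alpha$ weakens to $\limsup\dot\alpha/(\lambda\alpha)\le0$. As in [5, Theorem 3.2], the trajectory is taken as given; its existence is a separate question, treated in [5, Section 3.1].

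Several of the ideas used here are known. Identifying weak cluster points of averages through a Minty-type inequality is classical in the ergodic theory of monotone operators; see Baillon and Brézis [6] and the survey [7]. For bilevel variational inequalities, Samadi and Yousefian [8] estimate both levels at weighted averages of regularized extragradient iterates, with weights like ours in the strongly monotone case. This approach is developed further in [9–11]. Steps 1 and 2 of our proof are analogues of the optimality and feasibility estimates in those works. What we add is the one-step estimate for Ha's system and the passage, in Step 3, from the averages to norm convergence of the trajectory, with no boundedness or sharpness assumption on $C$ or $S$. Finally, for the flow $-\dot x\in Ax+\varepsilon(t)x$ with $A$ maximal monotone, Cominetti, Peypouquet and Sorin [12] had already shown that no rate condition on $\dot\varepsilon$ is needed when $\varepsilon$ has bounded variation.

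Section 2 recalls three elementary facts. Section 3 contains the one-step estimate, the convergence theorem and its discrete version. Section 4 gives an example.

## 2. PRELIMINARIES

A bifunction $h$ is called

(i) *monotone* on $C$ if $h(a,b)+h(b,a)\le0$ for all $a,b\in C$;

(ii) *$\gamma$-strongly monotone* on $C$, with $\gamma>0$, if $h(a,b)+h(b,a)\le-\gamma\|a-b\|^2$ for all $a,b\in C$;

(iii) of *$L$-Lipschitz type* on $C$, with $L>0$, if

$$h(a,c)-h(a,b)\le h(b,c)+L\|a-b\|\,\|b-c\|\qquad\forall\,a,b,c\in C. \tag{1}$$

Let $F:C\to\mathbb R$ be convex and lower semicontinuous. Then $F$ is weakly lower semicontinuous. Moreover, its extension by $+\infty$ outside $C$ is the supremum of its continuous affine minorants [13, Chapter I, Sections 2 and 3]. For $a\in H$, we denote by $\operatorname{prox}_F(a)$ the unique minimizer of $F+\frac12\|\cdot-a\|^2$ over $C$.

The next three lemmas are standard. We include their proofs for completeness.

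**Lemma 2.1.** *If $p=\operatorname{prox}_F(a)$ and $u\in C$, then*

$$\|p-u\|^2-\|a-u\|^2+\|p-a\|^2\le2\,[F(u)-F(p)].$$

*Proof.* Compare the values of $F+\frac12\|\cdot-a\|^2$ at $p$ and at $p+\theta(u-p)$, use the convexity of $F$, divide by $\theta$ and let $\theta\downarrow0$. This gives $\langle a-p,u-p\rangle\le F(u)-F(p)$. The left-hand side of the claim equals $2\langle a-p,u-p\rangle$. ■

**Lemma 2.2** (Minty's lemma; cf. [1]). *Let $D\subset H$ be convex. Suppose that, for every $u\in D$, we have $h(u,u)=0$, the function $h(u,\cdot)$ is convex on $D$, and $h(\cdot,u)$ is upper semicontinuous on each segment of $D$. If $p\in D$ and $h(u,p)\le0$ for all $u\in D$, then $p\in Sol(h,D)$.*

*Proof.* For $v\in D$ and $u=p+\theta(v-p)$ with $0<\theta<1$,

$$0=h(u,u)\le\theta h(u,v)+(1-\theta)h(u,p)\le\theta h(u,v).$$

Divide by $\theta$ and let $\theta\downarrow0$ to get $h(p,v)\ge0$. ■

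**Lemma 2.3** (Jensen's inequality). *Let $w$ be positive and continuous on $[a,b]$, and let $v:[a,b]\to H$ be integrable with values in $C$ almost everywhere. Put $W=\int_a^bw\,ds$ and $\bar v=W^{-1}\int_a^bwv\,ds$. Then $\bar v\in C$, and $WF(\bar v)\le\int_a^bwF(v)\,ds$ for every convex lower semicontinuous $F:C\to\mathbb R$.*

*Proof.* Extend $F$ by $+\infty$. Every continuous affine minorant $A$ of $F$ satisfies $WA(\bar v)=\int_a^bwA(v)\,ds\le\int_a^bwF(v)\,ds$. Take the supremum over $A$. The case $F=0$ on $C$ shows that $\bar v\in C$. ■

## 3. REGULARIZED EXTRAGRADIENT-TYPE DYNAMICAL SYSTEM

The system introduced in [5] is

$$\begin{cases}z(t)=\operatorname{prox}_{\lambda(t)(f(x(t),\cdot)+\alpha(t)g(x(t),\cdot))}(x(t)),\\ y(t)=\operatorname{prox}_{\lambda(t)(f(x(t),\cdot)+\alpha(t)g(z(t),\cdot))}(z(t)),\\ \dot x(t)+x(t)=y(t),\\ x(0)=x^0\in C.\end{cases} \tag{2}$$

A *strong global solution* is a function $x:[0,+\infty)\to H$ that is absolutely continuous on compact intervals, starts at $x^0$, and satisfies (2) almost everywhere.

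### 3.1. A one-step estimate

**Assumption 3.1.** The bifunctions satisfy the following conditions.

(A1) $f$ is monotone and of $L$-Lipschitz type on $C$.

(A2) $g$ is $\gamma$-strongly monotone and of $K$-Lipschitz type on $C$.

(A3) For each $u\in C$, the functions $f(u,\cdot)$ and $g(u,\cdot)$ are convex and lower semicontinuous on $C$, and $f(\cdot,u)$ and $g(\cdot,u)$ are upper semicontinuous on each segment of $C$.

By monotonicity and Lemma 2.2,

$$S=\{p\in C:\ f(u,p)\le0\ \text{ for all } u\in C\}. \tag{3}$$

In particular, $S$ is convex. Put $\ell=L+K$ and, for $u,v\in C$,

$$G_u(v)=\|v-u\|^2+\frac4\gamma\,g(u,v).$$

The function $G_u$ is convex and lower semicontinuous, and $G_u(u)=0$. Since $g(u,\cdot)$ has a continuous affine minorant, $G_u$ is bounded below and has bounded sublevel sets.

**Lemma 3.1.** *Let Assumption 3.1 hold, and let $\lambda,\alpha>0$ and $\beta=\gamma\lambda\alpha$ satisfy*

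$$\alpha\le1,\qquad36\ell^2\lambda\le\gamma\alpha,\qquad\ell\lambda+\beta\le\tfrac18. \tag{4}$$

*Given $x\in C$, let $z=\operatorname{prox}_{\lambda(f(x,\cdot)+\alpha g(x,\cdot))}(x)$ and $y=\operatorname{prox}_{\lambda(f(x,\cdot)+\alpha g(z,\cdot))}(z)$. Then, for every $u\in C$,*

$$\|y-u\|^2\le(1-\beta)\|x-u\|^2-4\lambda f(u,y)-\beta G_u(y). \tag{5}$$

*Proof.* Write $\varphi=f(x,\cdot)+\alpha g(z,\cdot)$, $r=\|y-u\|$ and $d=\|x-z\|+\|z-y\|$. Since $y=\operatorname{prox}_{\lambda\varphi}(z)$ and $z\in C$, we have $\varphi(y)\le\varphi(z)=f(x,z)$. Lemma 2.1, applied to the two proximal steps, gives

$$\begin{aligned}\|y-u\|^2-\|z-u\|^2+\|y-z\|^2&\le2\lambda[\varphi(u)-\varphi(y)],\\ \|z-u\|^2-\|x-u\|^2+\|z-x\|^2&\le2\lambda\big[f(x,u)-f(x,z)+\alpha\big(g(x,u)-g(x,z)\big)\big]\\ &\le2\lambda[\varphi(u)-\varphi(y)+\ell d(d+r)].\end{aligned}$$

The last line uses (1) for $g$, the bound $\|z-u\|\le d+r$, and $\varphi(y)\le f(x,z)$. Next, (1) for $f$ and $g$, followed by the two monotonicity assumptions, yields

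$$\varphi(u)-\varphi(y)\le f(y,u)+\alpha g(y,u)+\ell dr\le-f(u,y)-\alpha g(u,y)-\gamma\alpha r^2+\ell dr.$$

Add the two proximal inequalities, insert this bound, and use $\|y-z\|^2+\|z-x\|^2\ge d^2/2$:

$$r^2-\|x-u\|^2+4\lambda f(u,y)+4\lambda\alpha g(u,y)\le-4\beta r^2+6\lambda\ell dr+\big(2\lambda\ell-\tfrac12\big)d^2.$$

By (4), $6\lambda\ell dr\le\frac14d^2+36\lambda^2\ell^2r^2\le\frac14d^2+\beta r^2$. Adding $\beta\|x-u\|^2\le2\beta r^2+2\beta d^2$, we obtain

$$r^2-(1-\beta)\|x-u\|^2+4\lambda f(u,y)+4\lambda\alpha g(u,y)\le-\beta r^2+\big(2\lambda\ell+2\beta-\tfrac14\big)d^2\le-\beta r^2,$$

which is (5). ■

### 3.2. Trajectory convergence analysis

**Assumption 3.2.** The function $\lambda:[0,+\infty)\to(0,+\infty)$ is continuous, the function $\alpha:[0,+\infty)\to(0,+\infty)$ is continuously differentiable, and

$$\lim_{t\to+\infty}\alpha(t)=0,\qquad\lim_{t\to+\infty}\frac{\lambda(t)}{\alpha(t)}=0,\qquad\int_0^{+\infty}\lambda(t)\alpha(t)\,dt=+\infty,\qquad\limsup_{t\to+\infty}\frac{\dot\alpha(t)}{\lambda(t)\alpha(t)}\le0.$$

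**Remark 3.1.** Conditions (B1)–(B3) of [5] imply Assumption 3.1. Condition (B4) of [5] is Assumption 3.2 with the last requirement replaced by $\dot\alpha/(\lambda\alpha^2)\to0$, which is stronger because $\alpha\to0$. Hence the following theorem contains [5, Theorem 3.2].

**Theorem 3.1.** *Suppose that $S\ne\emptyset$ and that Assumptions 3.1 and 3.2 hold. Let $x(t)$ be a strong global solution of* (2). *Then $\mathrm{EP}(g,S)$ has a unique solution $\hat x$, and $\|x(t)-\hat x\|\to0$ as $t\to+\infty$.*

*Proof.* The function $y=x+\dot x$ is locally integrable with values in $C$, and $x(t)=e^{-t}x^0+\int_0^te^{s-t}y(s)\,ds$. Hence $x(t)\in C$ by Lemma 2.3 and the convexity of $C$.

Choose $T$ such that (4) holds for all $t\ge T$. With $\beta(t)=\gamma\lambda(t)\alpha(t)$, define

$$E(t)=\exp\int_T^t\beta(s)\,ds,\qquad\bar y(t)=\frac1{E(t)-1}\int_T^t\dot E(s)\,y(s)\,ds\quad(t>T).$$

Then $\dot E=\beta E$, $E(t)\to+\infty$ and $\bar y(t)\in C$. For $u\in C$, let $V_u(t)=\|x(t)-u\|^2$. Since $\dot V_u=2\langle x-u,y-x\rangle\le\|y-u\|^2-V_u$, Lemma 3.1 gives

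$$\frac d{dt}(EV_u)\le-\dot E\Big[\frac4{\gamma\alpha}f(u,y)+G_u(y)\Big]\qquad\text{for almost every } t\ge T. \tag{6}$$

*Step 1: test points in $S$.* Let $u\in S$, so that $f(u,y)\ge0$. Integrating (6) and applying Lemma 2.3 to $G_u$ gives $E(t)V_u(t)+(E(t)-1)G_u(\bar y(t))\le V_u(T)$. Therefore

$$\|x(t)-u\|^2+G_u(\bar y(t))\le\frac{V_u(T)}{E(t)-1}\longrightarrow0\qquad\forall\,u\in S. \tag{7}$$

Since $S\ne\emptyset$, and $G_u$ is bounded below with bounded sublevel sets, both $x(t)$ and $\bar y(t)$ remain bounded as $t\to+\infty$.

*Step 2: test points in $C$.* Let $u\in C$ and $m_u=\inf_CG_u$. Multiplying (6) by $\alpha$ and using the product rule, we get

$$\frac d{dt}(\alpha EV_u)\le-\frac4\gamma\dot Ef(u,y)+\dot E\varepsilon,\qquad\text{where}\quad\varepsilon=-\alpha m_u+\frac{\max\{\dot\alpha,0\}}{\beta}V_u.$$

The function $\varepsilon$ is continuous. It tends to $0$ by Assumption 3.2, because $V_u$ is bounded. Integrate, discard the term $\alpha(t)E(t)V_u(t)\ge0$, and apply Lemma 2.3 to $f(u,\cdot)$:

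$$\frac4\gamma f(u,\bar y(t))\le\frac{\alpha(T)V_u(T)+\int_T^t\dot E(s)\varepsilon(s)\,ds}{E(t)-1}\longrightarrow0\qquad\forall\,u\in C. \tag{8}$$

*Step 3: a cluster point as test point.* Let $t_n\to+\infty$. After passing to a subsequence, $\bar y(t_n)$ converges weakly to some $p\in C$. By (8) and weak lower semicontinuity, $f(u,p)\le0$ for all $u\in C$, so $p\in S$ by (3). In the same way, (7) gives

$$\limsup_{n\to\infty}\|x(t_n)-u\|^2\le-G_u(p)\qquad\forall\,u\in S. \tag{9}$$

The choice $u=p$ shows that $x(t_n)\to p$ strongly. Moreover, (9) forces $G_u(p)\le0$, and hence $g(u,p)\le0$, for all $u\in S$. By Lemma 2.2 with $D=S$, the point $p$ solves $\mathrm{EP}(g,S)$.

Any other solution $p'$ satisfies $0\le g(p,p')+g(p',p)\le-\gamma\|p-p'\|^2$, so the solution $\hat x=p$ is unique. Thus every sequence $t_n\to+\infty$ has a subsequence along which $x(t_n)\to\hat x$, and the theorem follows. ■

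### 3.3. Discretized iterative method

The forward Euler scheme for (2), called REA1 in [5], starts from $x^0\in C$ and computes

$$\begin{cases}z^k=\operatorname{prox}_{\lambda_k(f(x^k,\cdot)+\alpha_kg(x^k,\cdot))}(x^k),\\ y^k=\operatorname{prox}_{\lambda_k(f(x^k,\cdot)+\alpha_kg(z^k,\cdot))}(z^k),\\ x^{k+1}=(1-\tau_k)x^k+\tau_ky^k.\end{cases} \tag{10}$$

Replacing integrals by sums in the proof above gives the part of [5, Theorem 3.3] that concerns this scheme. We do not consider the shifted variant REA2 of [5].

**Theorem 3.2.** *Suppose that $S\ne\emptyset$ and that Assumption 3.1 holds. Let $\tau_k\in[a,1]$ for some $a>0$, and let $\lambda_k,\alpha_k>0$ satisfy*

$$\alpha_k\to0,\qquad\frac{\lambda_k}{\alpha_k}\to0,\qquad\sum_{k=0}^\infty\lambda_k\alpha_k=+\infty,\qquad\limsup_{k\to\infty}\frac{\alpha_{k+1}-\alpha_k}{\lambda_k\alpha_k}\le0.$$

*Then the sequence $\{x^k\}$ generated by* (10) *converges strongly to the unique solution of $\mathrm{EP}(g,S)$.*

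*Proof.* All iterates lie in $C$. Choose $N$ such that (4) holds for $k\ge N$, and set

$$b_k=\gamma\tau_k\lambda_k\alpha_k,\qquad E_N=1,\qquad E_{k+1}=\frac{E_k}{1-b_k},\qquad w_k=E_{k+1}-E_k=b_kE_{k+1}.$$

Then $E_k\to+\infty$. For $u\in C$, let $V_k=\|x^k-u\|^2$. Since $V_{k+1}\le(1-\tau_k)V_k+\tau_k\|y^k-u\|^2$, Lemma 3.1 gives

$$E_{k+1}V_{k+1}-E_kV_k\le-w_k\Big[\frac4{\gamma\alpha_k}f(u,y^k)+G_u(y^k)\Big]. \tag{11}$$

Put $\bar y^n=(E_n-1)^{-1}\sum_{k=N}^{n-1}w_ky^k$. For $u\in S$, summing (11) yields $V_n+G_u(\bar y^n)\le V_N/(E_n-1)\to0$. In particular, $\{x^n\}$ and $\{\bar y^n\}$ are bounded. For $u\in C$, multiplying (11) by $\alpha_k$ yields

$$\alpha_{k+1}E_{k+1}V_{k+1}-\alpha_kE_kV_k\le-\frac4\gamma w_kf(u,y^k)+w_k\varepsilon_k,$$

where $\varepsilon_k=-\alpha_km_u+\max\{\alpha_{k+1}-\alpha_k,0\}V_{k+1}/b_k\to0$. Summation gives $\limsup_nf(u,\bar y^n)\le0$. These are the discrete forms of (7) and (8), and Step 3 applies unchanged. ■

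## 4. AN EXAMPLE

Consider the rotation in [5, Example 4.2], restricted to the plane. Let $H=C=\mathbb C$, viewed as a real Hilbert space, and let $f(x,v)=\langle ix,v-x\rangle$ and $g(x,v)=\langle x,v-x\rangle$. Assumption 3.1 holds with $L=K=\gamma=1$, and $S=\{0\}$. System (2) reduces to $\dot x=-\lambda(2-\lambda\alpha)(\alpha+i)x$, so

$$|x(t)|=|x^0|\exp\Big(-\int_0^t\lambda\alpha\,(2-\lambda\alpha)\,ds\Big).$$

Take $\lambda(t)=(1+t)^{-3/4}$ and $\alpha(t)=(1+t)^{-1/4}$. Then $\dot\alpha/(\lambda\alpha^2)=-\frac14$, so condition (B4) of [5] fails. Assumption 3.2 holds, and indeed $|x(t)|=|x^0|\,e^{t/(1+t)}(1+t)^{-2}\to0$.

Now take $\lambda(t)=(1+t)^{-1}$ with the same $\alpha$. Every condition of Assumption 3.2 holds except the divergence of the integral, and $|x(t)|$ has a positive limit whenever $x^0\ne0$. That condition therefore cannot be omitted.

## 5. CONCLUSION

Under Assumptions 3.1 and 3.2 and the solvability of $\mathrm{EP}(f,C)$, strong convergence of the trajectories of (2) follows from the one-step estimate (5), together with Jensen's inequality and Minty's lemma. No regularized equilibrium problem has to be solved or followed in time. The argument recovers [5, Theorem 3.2] in full, needs no rate condition on $\dot\alpha$ when $\alpha$ is nonincreasing, and carries over to the Euler scheme (10).
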